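# ON NORMALITY AND EXTENSION FOR THE MOSCO AND SLICE TOPOLOGIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In 1988 Beer asked whether the space $\Gamma(X)$ of proper lower semicontinuous convex functions on a nonseparable reflexive Banach space $X$ is paracompact in the Mosco topology. It never is. For any Banach space $X$, the slice topology on $\Gamma(X)$, which is the Mosco topology in the reflexive case, is normal, or countably paracompact, if and only if $X^*$ is separable. The same condition is necessary and sufficient for all continuous selections of affine minorants to extend from closed sets. For infinite dimensional reflexive $X$ we determine the closed subspaces of $\Gamma(X)$ up to homeomorphism, and we prove that $\Gamma(X)$ is an absolute extensor for compact Hausdorff spaces exactly when $X$ has density at most $\aleph_1$.

## 1. Introduction

Throughout, $X$ is a real Banach space, $\mathscr C(X)$ is the family of its nonempty closed convex subsets, and $\Gamma(X)$ is the family of proper lower semicontinuous convex functions on it. Each topology on $\mathscr C(X\times R)$ induces one on $\Gamma(X)$ by way of epigraphs. We are concerned with two topologies that are adapted to duality. Write $D(C,K)=\inf\{\|c-k\|: c\in C,\ k\in K\}$ for the gap between two sets.

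DEFINITION. The *Mosco topology* $\tau_M$ on $\mathscr C(X)$ has as a subbase the sets $\{C: C\cap V\ne\varnothing\}$ with $V$ norm open, and the sets $\{C: C\cap K=\varnothing\}$ with $K$ weakly compact. The *slice topology* $\tau_S$ is obtained by replacing the second family with the sets $\{C: D(C,K)>0\}$, where $K\in\mathscr C(X)$ is bounded.

The two topologies agree when $X$ is reflexive, and Beer [4] proved that the Young-Fenchel transform $f\to f^*$ is then a homeomorphism. Without reflexivity this fails for $\tau_M$, which is not even Hausdorff [7], and $\tau_S$ takes its place [5].

Combining his theorem with Michael's selection theorem, Beer showed that for separable reflexive $X$ an affine minorant of $f$ can be chosen continuously in $f$, with its value at one function prescribed [4, Theorem 3.7]. He closed by asking whether $\langle\Gamma(X),\tau_M\rangle$ is paracompact when $X$ is reflexive and nonseparable. Gutev and Nedev [13] later obtained selections in reflexive spaces with no hypothesis on the domain, so the existence of a selection does not depend on the answer. Paracompactness would give more, however: it would allow the selection to be prescribed on any closed set.

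We show that the answer is always negative, and we settle the corresponding question for all Banach spaces. Unless $X^*$ is separable, $\langle\Gamma(X),\tau_S\rangle$ is neither normal nor countably paracompact (Theorem 3.1), and some selection on a closed set does not extend. In the reflexive case selections extend from all compact sets, but in the absence of separability they need not extend from a countable closed discrete set (Theorem 3.2).

Two further results show what survives for an infinite dimensional reflexive space of density $\kappa$. The closed subspaces of $\Gamma(X)$ are, up to homeomorphism, exactly the closed subspaces of products of $\kappa$ complete metric spaces of weight at most $\kappa$ (Theorem 3.3). Also, continuous $\Gamma(X)$-valued maps always extend from closed subsets of compact Hausdorff spaces if and only if $\kappa\le\aleph_1$ (Theorem 3.6). No additional set-theoretic axioms are used.

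Normality of hyperspaces was characterized for the Vietoris topology by Velichko [23], for the Fell topology by Holá, Levi and Pelant [16], and for the Wijsman topology of a linear metric space by Holá and Novotný [17]. Those theorems concern all closed sets and do not decide the question for convex ones. The last part of our proof of Theorem 3.1 is inspired by Stone's proof that $N^{\omega_1}$ is not normal [21]. A change of behavior at $\aleph_2$ is familiar for functors on compact spaces from the work of Shchepin [20] and of Ditor and Haydon [10]. The closest precedent for Theorem 3.6 is due to Bazylevych, Repovš and Zarichnyi [2]: the Vietoris hyperspace of compact convex subsets of a compact convex set $K$ is an absolute retract if and only if $K$ is an absolute retract of weight at most $\aleph_1$. The Mosco topology is noncompact and mixes the norm and weak topologies, and we treat it by a direct argument.

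## 2. Preliminaries and additional notation

We write $\theta$ and $B$ for the origin and closed unit ball of $X$, and $\theta^*$ and $B^*$ for those of $X^*$. The indicator, support and distance functions of a set $C$ are $I(\cdot,C)$, $s(\cdot,C)$ and $d(\cdot,C)$. A pair $(y,\alpha)\in X^*\times R$ lies in $\operatorname{epi}f^*$ exactly when $\langle y,\cdot\rangle-\alpha\le f$. Hyperspaces and $\Gamma(X)$ carry $\tau_S$, which is unaffected by equivalent renorming.

We use the following facts from [5, 6]. The topology $\tau_S$ is the weakest one making $D(\cdot,K)$ continuous for every bounded $K\in\mathscr C(X)$. In particular it is Tychonoff, each $d(x,\cdot)$ is continuous, and convergence in Hausdorff distance implies $\tau_S$-convergence. It is metrizable if $X^*$ is separable. Finally, $f\to\operatorname{epi}f^*$ is a lower semicontinuous multifunction from $\Gamma(X)$ to the normed space $X^*\times R$.

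We use Michael's theorem [19] in this form: for a lower semicontinuous multifunction from a paracompact space to the nonempty closed convex subsets of a Banach space, every continuous selection on a closed set extends to a continuous selection on the whole space. Applied on the Čech-Stone compactification, it shows that continuous Banach space valued maps extend from compact subsets of Tychonoff spaces.

For a net $\langle C_\lambda\rangle$ and a set $C$ in $\mathscr C(X)$, consider these conditions.

(M1) $d(x,C_\lambda)\to0$ for each $x\in C$.

(M2) Whenever points $w_\mu\in C_{\lambda(\mu)}$, chosen along a subnet, are bounded and converge weakly, their limit belongs to $C$.

Condition (M1) expresses convergence with respect to the first family of subbasic sets. Hence it implies $C_\lambda\to C$ if every $C_\lambda$ is contained in $C$. In a reflexive space, weak compactness of balls shows that $C_\lambda\to C$ is equivalent to (M1) and (M2) together.

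Let $\mathscr C_r(X)=\{C\in\mathscr C(X): C\subset rB\}$.

LEMMA 2.1. *In $\mathscr C_r(X)$, we have $C_\lambda\to C$ if and only if* (M1) *holds and $\limsup s(y,C_\lambda)\le s(y,C)$ for every $y\in X^*$. The map $C\to I(\cdot,C)$ embeds $\mathscr C_r(X)$ as a closed subspace of $\Gamma(X)$.*

PROOF. If $s(y,C)<t$, then $\{x\in rB:\langle y,x\rangle\ge t\}$ is empty or has positive gap from $C$. This gives necessity. Sufficiency holds because convex sets with positive gap are strongly separated by a functional.

Suppose $C_\lambda\to C$. Condition (M1) passes to the sets $C_\lambda\times[0,\infty)$. A functional $(y,t)$ that is bounded above on $C\times[0,\infty)$ has $t\le0$, and its supremum on $C_\lambda\times[0,\infty)$ is $s(y,C_\lambda)$. Strong separation therefore gives $I(\cdot,C_\lambda)\to I(\cdot,C)$. The inverse map is continuous because $D(C,K)=D(C\times[0,\infty),K\times\{0\})$ in the maximum norm.

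Finally, if $I(\cdot,C_\lambda)\to f$, continuity of distances shows that $(x,t)\in\operatorname{epi}f$ if and only if $t\ge0$ and $d(x,C_\lambda)\to0$. Thus $f$ is the indicator of a member of $\mathscr C_r(X)$. □

Every reflexive space $E$ has an equivalent norm that is locally uniformly convex together with its dual norm [8, Chapter VII]. We use such a norm whenever nearest points occur. The duality map $J:E\to E^*$, defined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, is then a homeomorphism for the norm topologies. Each $x$ has a unique nearest point $p(x,C)$ in $C\in\mathscr C(E)$, and

$$\langle J(x-p(x,C)),\,w-p(x,C)\rangle\le0\qquad(w\in C).\tag{1}$$

The next lemma is a form for nets of the well-known description of Mosco convergence by nearest points; compare [1, 22].

LEMMA 2.2. *Let $E$ be reflexive, and let $\Delta$ be dense in $E$. Then $p:E\times\mathscr C(E)\to E$ is continuous, and $C\to(p(x,C))_{x\in\Delta}$ embeds $\mathscr C(E)$ as a closed subspace of $E^\Delta$.*

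PROOF. Let $(x_\lambda,C_\lambda)\to(x,C)$ and put $p_\lambda=p(x_\lambda,C_\lambda)$. By (M1), $\limsup\|x_\lambda-p_\lambda\|\le d(x,C)$. By (M2), every weak cluster point of the eventually bounded net $\langle p_\lambda\rangle$ lies in $C$, and so equals $p(x,C)$. Thus $x_\lambda-p_\lambda\to x-p(x,C)$ weakly, with convergence of norms. Local uniform convexity gives norm convergence.

The map into $E^\Delta$ is injective, since its value at $C$ determines $d(\cdot,C)$. It remains to prove that $\langle C_\lambda\rangle$ converges whenever $p(x,C_\lambda)$ has a norm limit $p_x$ for each $x\in\Delta$. The set $C=\{w:d(w,C_\lambda)\to0\}$ is closed and convex, contains every $p_x$, and satisfies (M1). If $w$ is a weak limit as in (M2), passing to the limit in (1) gives $\langle J(x-p_x),w-p_x\rangle\le0$. Hence $\|x-p_x\|\le\|x-w\|$, and $d(w,C)\le2\|x-w\|$ for all $x\in\Delta$. Therefore $w\in C$. □

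An infinite dimensional reflexive space $X$ of density $\kappa$ has a bounded Markushevich basis [14; 15, Chapter 5]. This provides a biorthogonal system $(e_i,e_i^*)_{i<\kappa}$ and a constant $M$ such that $\|e_i\|=1$, $\|e_i^*\|\le M$, and the $e_i^*$ separate points. It has the following property.

(N) A bounded sequence whose terms lie in the closed spans of pairwise disjoint subfamilies of $\{e_i\}$ is weakly null.

Indeed, each $e_i^*$ annihilates every weak cluster point of such a sequence.

LEMMA 2.3. *Let $X$ be an infinite dimensional reflexive space of density $\kappa$. Every product of at most $\kappa$ complete metric spaces of weight at most $\kappa$ embeds as a closed subspace of $\mathscr C_2(X)$.*

PROOF. Partition the basis into single vectors $u_\alpha$ and subfamilies $S_\alpha$ of cardinality $\kappa$, where $\alpha<\kappa$. Let $B_\alpha$ be the unit ball of the closed span of $S_\alpha$, with the norm topology. For $m\in\prod B_\alpha$, put

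$$\Psi(m)=\overline{\operatorname{conv}}\,\bigl(\{\theta\}\cup\{u_\alpha+m_\alpha:\alpha<\kappa\}\bigr).$$

Given $y\in X^*$ and $\varepsilon>0$, property (N) shows that $|y|\le\varepsilon$ on $u_\alpha+B_\alpha$ for all but finitely many $\alpha$. Hence $s(y,\Psi(m))$ is a uniform limit of finite maxima of continuous functions of $m$. Condition (M1) is clear, so $\Psi$ is continuous by Lemma 2.1.

Fix $\alpha$ and $x\in B_\alpha$. A point of the convex hull defining $\Psi(m)$ can be written $w=(1-t)(u_\alpha+m_\alpha)+tw'$, where $0\le t\le1$, $w'\in2B$ and $\langle u_\alpha^*,w'\rangle=0$. Then $t=\langle u_\alpha^*,u_\alpha+x-w\rangle\le M\|u_\alpha+x-w\|$ and $\|w-u_\alpha-m_\alpha\|\le4t$. Consequently

$$\|x-m_\alpha\|\le(1+4M)\,d(u_\alpha+x,\Psi(m)).\tag{2}$$

In particular, $\Psi$ is injective. Suppose $\Psi(m^\lambda)\to C$. By Tychonoff's theorem we may pass to a subnet along which each $m^\lambda_\alpha$ has a weak limit $x_\alpha\in B_\alpha$. By (M2), $u_\alpha+x_\alpha\in C$. By (M1) and (2), $m_\alpha^\lambda\to x_\alpha$ in norm. So $\Psi$ is a closed embedding.

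For $i\ne j$ and $t,t'\ge0$ we have $(t+t')/2M\le\|te_i-t'e_j\|\le t+t'$. The segments joining $\theta$ to the points of $S_\alpha$ therefore form a closed copy in $B_\alpha$ of the metric hedgehog with $\kappa$ spines. Every complete metric space of weight at most $\kappa$ embeds as a closed subspace of the countable power of this hedgehog [12, 4.4.9 and 4.4.B]. Since $\kappa\cdot\aleph_0=\kappa$, the lemma follows. □

Call disjoint closed sets $A_0,A_1$ *inseparable* if no continuous real function on the ambient space equals $0$ on $A_0$ and $1$ on $A_1$.

LEMMA 2.4. *A Tychonoff space $T$ containing an inseparable pair whose union is countable and discrete is neither normal nor countably paracompact.*

PROOF. Urysohn's lemma excludes normality. List the union without repetition as $\{t_n\}$. Suppose the open cover by the sets $T\setminus\{t_m:m\ne n\}$ has a locally finite open refinement, and choose a member $W_n$ containing $t_n$. It contains no other $t_m$. Take a continuous $g_n$ that vanishes off $W_n$ and has $g_n(t_n)=1$. Then $\sum_{t_n\in A_1}g_n$ is continuous and separates the pair, a contradiction. □

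## 3. Results

THEOREM 3.1. *For a Banach space $X$, the following are equivalent:*

(i) *$X^*$ is separable;*

(ii) *$\langle\Gamma(X),\tau_S\rangle$ is paracompact;*

(iii) *$\langle\Gamma(X),\tau_S\rangle$ is normal;*

(iv) *$\langle\Gamma(X),\tau_S\rangle$ is countably paracompact.*

*In particular, $\langle\Gamma(X),\tau_M\rangle$ has none of these three topological properties when $X$ is reflexive and nonseparable.*

PROOF. Condition (i) gives metrizability, and hence the other conditions. Assume that $X^*$ is nonseparable. We show that (iii) and (iv), and therefore (ii), fail.

*Case 1: $X$ is reflexive.* Then $X$ is nonseparable. By Lemmas 2.1 and 2.3, $\Gamma(X)$ contains a closed copy of $R^{\omega_1}$ consisting of indicator functions. The space $R^{\omega_1}$ contains an inseparable pair whose union is countable and discrete; see [11, §2.1], and the introduction of that paper for earlier examples. The pair remains inseparable in $\Gamma(X)$, and Lemma 2.4 applies.

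*Case 2: some separable closed subspace $Y$ of $X$ has nonseparable dual.* For some $\varepsilon>0$, the unit ball of $Y^*$ contains an uncountable set $S$ with mutual distances at least $\varepsilon$. This ball is weak\* compact and metrizable. After removing countably many points, we may assume that each nonempty relatively weak\* open subset of $S$ is uncountable. Choose disjoint countable sets $Q_0,Q_1\subset S$, each weak\* dense in $S$.

For $y$ in the unit ball of $Y^*$, let $f_y\in\Gamma(X)$ equal $y$ on $B\cap Y$ and $+\infty$ elsewhere. Put $A_i=\{f_y:y\in Q_i\}$.

We first show that $A_0\cup A_1$ has no accumulation point. Suppose $f_{y_\lambda}\to f$ with $y_\lambda\in S$, and pass to a subnet such that $y_\lambda\to y$ weak\*. If $(x,t)\in\operatorname{epi}f$, then (M1) gives $x\in B\cap Y$ and $\langle y,x\rangle\le t$. Thus $f\ge f_y$. For $\eta>0$, the closed bounded convex set

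$$\{(x,\langle y,x\rangle-\eta):x\in B\cap Y\}$$

has positive gap from $\operatorname{epi}f$, so it eventually misses $\operatorname{epi}f_{y_\lambda}$. This says that $y_\lambda>y-\eta$ on $B\cap Y$, whence $\|y_\lambda-y\|\le\eta$. The subnet is thus norm convergent, and by the choice of $S$ it is eventually constant. It follows that $A_0\cup A_1$ is closed and discrete.

Now let $g:\Gamma(X)\to R$ be continuous. Choose increasing finite dimensional subspaces $Y_n$ with dense union in $Y$, and put $f_{y,n}=f_y+I(\cdot,Y_n)$. For fixed $n$, the map $y\to\operatorname{epi}f_{y,n}$ is continuous from the weak\* topology to Hausdorff distance. For fixed $y$, these epigraphs increase with dense union in $\operatorname{epi}f_y$, so $f_{y,n}\to f_y$. Hence $y\to g(f_y)$ is of the first Baire class on the weak\* closure of $S$, and has a point of continuity there. It cannot equal $0$ on $Q_0$ and $1$ on $Q_1$, since both sets are dense. Lemma 2.4 applies again.

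*Case 3: neither of the preceding cases holds.* Then $X$ is nonreflexive and nonseparable, and all its separable subspaces have separable duals. The last property implies that $B^*$ is weak\* sequentially compact [9, Chapter XIII]. By the Eberlein-Šmulian theorem, $B^*$ therefore contains a weak\* null sequence $\langle y_k\rangle$ that is not weakly null. Passing to a subsequence, choose $z^{**}\in X^{**}$ with $\langle z^{**},y_k\rangle>2$ for all $k$. Goldstine's theorem gives $z_n\in X$ with $\|z_n\|\le\|z^{**}\|$ and

$$\langle y_k,z_n\rangle>2\qquad(k\le n).\tag{3}$$

The closed span of the $z_n$ has separable dual. We may thus replace $\langle z_n\rangle$ by a weakly Cauchy subsequence, and (3) is preserved. Put $r=\|z^{**}\|+1$. By Lemma 2.1, it suffices to prove that $\mathscr C_r(X)$ is neither normal nor countably paracompact.

The plan is to compare a closed family of separable sets with a closed family of sets that are wide in every direction. A wide set can be approximated by a polytope. Its vertices can then be spread along the sequence $\langle z_n\rangle$ by weakly small displacements, and this places them in a member of the first family.

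The seminorms $q_n(x)=\sup_{k\ge n}|\langle y_k,x\rangle|$ are continuous and decrease pointwise to zero. Choose $N_n$ so that the standard simplex of $\ell_1^n$ is covered by $N_n$ sets of diameter at most $1/n$. The convex hull of any $n$ points of $rB$ is then covered by $N_n$ sets of diameter at most $r/n$. Let $\mathscr T_n$ consist of those $C\in\mathscr C_r(X)$ such that, whenever $x_0,\dots,x_{N_n}\in C$, there are $i\ne j$ with

$$\|x_i-x_j\|\le2r\bigl(q_n(x_i)+q_n(x_j)\bigr)+5r/n.\tag{4}$$

The tuples for which no such pair exists form an open set. Hence $\mathscr T_n$ is closed, and membership may be tested on a dense subset of $C$. Nonempty closed convex subsets of members of $\mathscr T_n$ are again members.

Every $C$ in $\mathscr T=\bigcap_n\mathscr T_n$ is separable. Otherwise $C$ contains uncountably many points with mutual distances at least some $\varepsilon>0$. For some $n>10r/\varepsilon$, infinitely many of them satisfy $q_n(x)<\varepsilon/8r$, contrary to (4). On the other hand, the family

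$$\mathscr W=\{C\in\mathscr C_r(X): s(y,C)+s(-y,C)\ge2\|y\|\text{ for all }y\in X^*\}$$

is closed by Lemma 2.1. It has no separable member, since every separable subset of $X$ is annihilated by a nonzero functional. Thus $\mathscr W\cap\mathscr T=\varnothing$, and the closed sets $\mathscr F_n=\mathscr W\cap\mathscr T_1\cap\dots\cap\mathscr T_n$ decrease to the empty set.

*Claim. If $\mathscr U_n\supset\mathscr F_n$ are open, there are $C_n\in\mathscr U_n$ converging to a member of $\mathscr T$.*

We shall construct integers $k_1<k_2<\cdots$ and vectors $v_1,v_2,\dots$ such that, for every $m$,

$$v_m\in z_{k_m}+B\qquad\text{and}\qquad|\langle y_{k_{m+1}},v_j\rangle|\le1/m\quad(j\le m).\tag{5}$$

However $v_m$ is chosen in $z_{k_m}+B$, a suitable $k_{m+1}$ exists because $\langle y_k\rangle$ is weak\* null. Once it is chosen, put

$$H_m=\overline{\operatorname{conv}}\Bigl(\{v_1,\dots,v_m\}\cup\bigcup_{k\ge k_{m+1}}(z_k+B)\Bigr).$$

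These sets decrease with $m$. A dense set of points of $H_m$ has the form $x=(1-t)u+tw$, with $u\in\operatorname{conv}\{v_1,\dots,v_m\}$ and $w$ in the convex hull of the displayed balls. By (3) and (5), $q_m(x)\ge\langle y_{k_{m+1}},x\rangle\ge t-1/m$. Hence

$$\|x-u\|\le2rt\le2r\bigl(q_m(x)+1/m\bigr).$$

Among any $N_m+1$ of the points $u$, two are within $r/m$ of each other. This proves (4) with $n=m$, and so $H_m\in\mathscr T_1\cap\dots\cap\mathscr T_m$.

Begin with $k_1=1$, $v_1=z_1$ and a suitable $k_2$. At stage $n$, we have chosen $v_1,\dots,v_m$ and $k_1,\dots,k_{m+1}$ for some $m\ge n$. Put $l_n=k_{m+1}$. The set

$$\overline{\operatorname{conv}}\bigl(\{v_1,\dots,v_m\}\cup(z_{l_n}+B)\bigr)$$

lies in $H_m$ and contains a ball of radius one, so it belongs to $\mathscr F_n$. It is the limit of the net of polytopes obtained by replacing $B$ with its finite subsets. We can therefore choose $b_1,\dots,b_h\in B$, with $h\ge1$, such that

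$$C_n=\operatorname{conv}\{v_1,\dots,v_m,\ z_{l_n}+b_1,\dots,z_{l_n}+b_h\}\in\mathscr U_n.$$

For $i=1,\dots,h$ in turn, put $v_{m+i}=z_{k_{m+i}}+b_i$ and choose $k_{m+i+1}$ according to (5). This completes stage $n$.

Let $C=\overline{\operatorname{conv}}\{v_1,v_2,\dots\}$. It lies in every $H_m$, so $C\in\mathscr T$. Since $C_n$ contains $v_1,\dots,v_n$, condition (M1) holds. Comparing $z_{l_n}+b_i$ with $v_{m+i}$ gives, for $y\in X^*$,

$$s(y,C_n)\le s(y,C)+\sup_{k\ge l_n}|\langle y,z_{l_n}-z_k\rangle|.$$

The last term tends to zero because $\langle z_k\rangle$ is weakly Cauchy. By Lemma 2.1, $C_n\to C$, and the claim is proved.

Taking all the $\mathscr U_n$ equal, we see that the closure of every neighborhood of $\mathscr W$ meets $\mathscr T$. So $\mathscr W$ and $\mathscr T$ are inseparable, and normality fails. Countable paracompactness would give open sets $\mathscr U_n\supset\mathscr F_n$ whose closures have empty intersection [12, 5.2.1]. They may be taken decreasing, and this also contradicts the claim. □

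We next determine how far [4, Theorem 3.7] can be strengthened. A *minorant selection* on $A\subset\Gamma(X)$ is a continuous map $\sigma$ from $A$ to the normed space $X^*\times R$ such that $\sigma(f)\in\operatorname{epi}f^*$ for every $f\in A$. For reflexive $X$, this is the same as a Mosco continuous choice of continuous affine minorants [4, Theorem 3.4]. The positive assertions below are routine variants of the selection theorems of [4, 13]; the new content is their sharpness.

THEOREM 3.2. *Let $X$ be a Banach space.*

(a) *Every minorant selection on a closed subset of $\Gamma(X)$ extends to one on $\Gamma(X)$ if and only if $X^*$ is separable.*

(b) *If $X$ is reflexive, every minorant selection on a compact set extends. If $X$ is also nonseparable, some two-valued minorant selection on a countable closed discrete set does not extend.*

PROOF. If $X^*$ is separable, apply Michael's theorem to $f\to\operatorname{epi}f^*$. Otherwise, each case of the preceding proof supplies an inseparable pair $A_0,A_1\subset\Gamma(X)$ consisting of functions bounded below by $-1$. Put $\sigma=(\theta^*,1+i)$ on $A_i$. This is a minorant selection, and the last coordinate of a continuous extension, decreased by one, would separate the pair. In the reflexive case $A_0\cup A_1$ is countable and discrete.

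Finally, let $X$ be reflexive and let $\sigma$ be a minorant selection on a compact set. Extend it to a continuous map $\sigma':\Gamma(X)\to X^*\times R$. By Lemma 2.2 and the continuity of $f\to f^*$ [4, Theorem 3.1], the map $f\to p(\sigma'(f),\operatorname{epi}f^*)$ is the required extension. □

For separable reflexive spaces the Mosco topology is Polish [1, 3]. The next theorem identifies exactly which properties inherited by closed subspaces remain at higher densities.

THEOREM 3.3. *Let $X$ be an infinite dimensional reflexive space of density $\kappa$. A topological space embeds as a closed subspace of $\langle\Gamma(X),\tau_M\rangle$ if and only if it embeds as a closed subspace of a product of $\kappa$ complete metric spaces of weight at most $\kappa$.*

PROOF. Sufficiency follows from Lemmas 2.1 and 2.3. For necessity, put $E=X\times R$ and $e=(\theta,1)$. The family $\mathscr E$ of sets $C\in\mathscr C(E)$ with $C+[0,\infty)e\subset C$ is closed, since it is defined by the inequalities $d(w+te,C)\le d(w,C)$ for $w\in E$ and $t\ge0$. Within $\mathscr E$, the members of $\Gamma(X)$ are the sets containing no vertical line. A closed convex set containing a vertical line contains the vertical line through each of its points. Hence $\Gamma(X)$ is the subset of $\mathscr E$ on which the continuous function

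$$h(C)=\sum_{n\ge1}2^{-n}\min\{1,\ d(p(\theta,C)-ne,\,C)\}$$

is positive. The graph of $1/h$ is a closed copy of $\Gamma(X)$ in $\mathscr E\times R$. Now apply Lemma 2.2 with $\Delta$ of cardinality $\kappa$. □

The spaces that admit a complete compatible Hausdorff uniformity, called Dieudonné complete, are precisely the closed subspaces of products of complete metric spaces.

COROLLARY 3.4. *A space is Dieudonné complete if and only if it embeds as a closed subspace of $\langle\Gamma(X),\tau_M\rangle$ for some reflexive $X$.*

We turn from maps defined on $\Gamma(X)$ to maps with values in it. Here the separable theory persists for exactly one more cardinal.

LEMMA 3.5. *Let $E$ be separable and reflexive, and let $A$ be a nonempty closed subset of a compact Hausdorff space $Z$. Suppose $L,U:Z\to\mathscr C(E)$ and $F:A\to\mathscr C(E)$ are continuous, with $L\subset U$ on $Z$ and $L\subset F\subset U$ on $A$. Then $F$ has a continuous extension $H:Z\to\mathscr C(E)$ with $L\subset H\subset U$.*

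PROOF. By Lemma 2.2, $\mathscr C(E)$ has a compatible complete metric $\rho$. We first check that $(C,u)\to\overline{\operatorname{conv}}(C\cup\{u\})$ is continuous. Let $(C_n,u_n)\to(C,u)$. Condition (M1) is clear. Bounded subsets of $E$ are weakly metrizable, so for (M2) it suffices to consider, along a subsequence, a weak limit $w$ of points $(1-t_n)u_n+t_nc_n$, where $c_n\in C_n$ and $t_n\to t$ in $[0,1]$.

If $t>0$, the $c_n$ converge weakly to a point of $C$, and $w$ lies in the required hull. If $t=0$, put $q_n=p(\theta,C_n)$ and $q=p(\theta,C)$. For each $k\ge1$, the points $q_n+kt_n(c_n-q_n)$ eventually lie in $C_n$ and converge weakly to $q+k(w-u)$, which is therefore in $C$. Then $w=\lim_k\,[(1-1/k)u+(1/k)(q+k(w-u))]$ again lies in the hull.

Let $\langle x_i\rangle$ be dense in $E$. Extend $a\to p(x_i,F(a))$ continuously to $Z$, and take the nearest point in $U(z)$ to its value at $z$. This gives continuous selections $u_i$ of $U$ whose values at each $a\in A$ form a dense subset of $F(a)$. Put $l(z)=p(\theta,L(z))$. For integers $n\ge0$ and $0\le t\le1$, define

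$$G_{n+t}(z)=\overline{\operatorname{conv}}\bigl(L(z)\cup\{u_1(z),\dots,u_n(z),\ (1-t)l(z)+tu_{n+1}(z)\}\bigr).$$

Then $(t,z)\to G_t(z)$ is continuous on $[0,\infty)\times Z$, and $L\subset G_t\subset U$. With $G_\infty=F$, it is also continuous on $[0,\infty]\times A$. Indeed, at infinity (M1) follows from the density of the $u_i(a)$, and (M2) follows from $G_t\subset F$.

By compactness, there are positive numbers $t_n$ increasing to infinity with $\rho(G_t(a),G_{t_n}(a))<2^{-n}$ for all $t\ge t_n$ and $a\in A$. The sets

$$W_n=\Bigl\{z:\max_{t_n\le t\le t_{n+1}}\rho(G_t(z),G_{t_n}(z))<2^{-n}\Bigr\}$$

are open and contain $A$. Choose continuous $g_n:Z\to[0,1/t_n]$ equal to $0$ on $A$ and to $1/t_n$ off $W_n$. Then $\gamma=1/\sup_n g_n$ is a continuous map into $[0,\infty]$, with $\gamma=\infty$ on $A$ and $\gamma\le t_n$ off $W_n$.

The continuous maps $z\to G_{\min\{\gamma(z),t_n\}}(z)$ with indices $n$ and $n+1$ are within $2^{-n}$ of each other, so they converge uniformly. Their limit $H$ is continuous and equals $F$ on $A$. It lies between $L$ and $U$ because continuity of distances makes inclusion a closed relation. □

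THEOREM 3.6. *For a reflexive Banach space $X$, the following are equivalent:*

(i) *the density of $X$ is at most $\aleph_1$;*

(ii) *every continuous map from a closed subset of a compact Hausdorff space $Z$ into $\langle\Gamma(X),\tau_M\rangle$ extends continuously to $Z$.*

PROOF. Assume (i). Put $E=X\times R$ and $e=(\theta,1)$. Let $a\to f_a$ be continuous on a nonempty closed set $A\subset Z$, and write $F(a)=\operatorname{epi}f_a$.

We begin with two bounds that will ensure that the extension consists of proper epigraphs. By Theorem 3.2(b), there is a continuous map $z\to(y_z,c_z)$ from $Z$ to $X^*\times R$ with $(y_a,c_a)\in\operatorname{epi}f_a^*$ on $A$. Put $\varphi_z=(y_z,-1)$ and $U(z)=\{w\in E:\langle\varphi_z,w\rangle\le c_z\}$. The map $U$ is continuous by [4, Theorem 3.4]. As in the last proof, $a\to p(\theta,F(a))$ extends to a continuous selection $l$ of $U$. Put $L(z)=l(z)+[0,\infty)e$. Then $L$ is continuous, $L\subset U$ on $Z$, and $L\subset F\subset U$ on $A$.

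Next we adapt to $F$ the classical construction of projections in reflexive spaces, which goes back to Lindenstrauss [18]. Call a separable closed subspace $Y\subset E$ *good* if $J(Y)$ is a linear subspace and $p(x,F(a))\in Y$ for all $x\in Y$ and $a\in A$.

Every separable closed subspace $Y_1$ lies in a good one. To see this, let $Y_{n+1}$ be the closed span of

$$J^{-1}\bigl(\overline{\operatorname{span}}\,J(Y_n)\bigr)\cup\{p(x,F(a)):x\in Y_n,\ a\in A\}.$$

It is separable, by the continuity of $J$, $J^{-1}$ and $p$ and the compactness of $A$. The same continuity shows that the closure of $\bigcup Y_n$ is good, and that the closure of an increasing countable union of good subspaces is good.

Let $Y$ be good, and let $Y'\subset E$ be the annihilator of $J(Y)$. For $x\in Y$ and $x'\in Y'$ we have $\|x\|^2=\langle Jx,x+x'\rangle$, so $\|x\|\le\|x+x'\|$. A functional annihilating $Y+Y'$ belongs, by reflexivity, to the closed subspace $J(Y)$. It is then of the form $Jx$ with $\langle Jx,x\rangle=0$, and so is zero. Thus $E=Y\oplus Y'$, and the projection $P$ onto $Y$ has norm at most one.

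If $w\in F(a)$, put $x=Pw$ and $q=p(x,F(a))\in Y$. Since $J(x-q)$ annihilates $w-x$, inequality (1) gives $\|x-q\|^2=\langle J(x-q),w-q\rangle\le0$. Consequently

$$P(F(a))=F(a)\cap Y.\tag{6}$$

This set depends continuously on $a$: its first description gives (M1), and its second gives (M2).

By (i), there is a nondecreasing chain $\langle E_\alpha\rangle_{\alpha\le\omega_1}$ with $E_{\omega_1}=E$, in which $E_\alpha$ is good for $\alpha<\omega_1$ and each limit term is the closure of the union of its predecessors. We may require $E_0$ to contain $e$ and the compact sets $l(Z)$ and $\{J^{-1}\varphi_z:z\in Z\}$. Let $P_\alpha$ be the associated projections, with $P_{\omega_1}$ the identity. Their ranges increase and their kernels decrease, so $P_\beta P_\alpha=P_\alpha P_\beta=P_\beta$ for $\beta\le\alpha$. At a limit ordinal $\alpha$, we have $P_\beta w\to w$ as $\beta\to\alpha$ for each $w\in E_\alpha$.

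We construct continuous maps $H_\alpha:Z\to\mathscr C(E_\alpha)$, equal to $F\cap E_\alpha$ on $A$, such that

$$H_\beta(z)\subset H_\alpha(z)\subset P_\beta^{-1}(H_\beta(z))\qquad(\beta<\alpha).\tag{7}$$

Since $\varphi_z\circ P_0=\varphi_z$, we have $P_0(U(z))=U(z)\cap E_0$, and this set is continuous in $z$ for the same reason as in (6). Lemma 3.5 supplies $H_0$ between $L$ and $U\cap E_0$.

Given $H_\alpha$, apply Lemma 3.5 in $E_{\alpha+1}$ with lower bound $H_\alpha(z)$ and upper bound

$$H_\alpha(z)+(E_{\alpha+1}\cap\ker P_\alpha)=E_{\alpha+1}\cap P_\alpha^{-1}(H_\alpha(z)).$$

The two descriptions again give (M1) and (M2), and by (6) the prescribed values on $A$ lie between the bounds. We obtain $H_{\alpha+1}$, and (7) persists because $P_\beta=P_\beta P_\alpha$.

At a limit ordinal $\alpha\le\omega_1$, put

$$H_\alpha(z)=\overline{\bigcup_{\beta<\alpha}H_\beta(z)}=E_\alpha\cap\bigcap_{\beta<\alpha}P_\beta^{-1}(H_\beta(z)).$$

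The equality follows from (7) and the convergence of the projections. Once more the two descriptions prove continuity, and (6) gives the correct values on $A$.

The map $H=H_{\omega_1}$ extends $F$, and $L(z)\subset H(z)\subset P_0^{-1}(U(z))=U(z)$. So $H(z)$ is a closed convex set that contains an upward vertical ray and no vertical line. It is therefore the epigraph of a member of $\Gamma(X)$, and (ii) holds.

Conversely, suppose that the density is at least $\aleph_2$. From a bounded Markushevich basis choose a vector $v$ and two disjoint subfamilies not containing $v$, of cardinalities $\aleph_1$ and $\aleph_2$. Adjoin $\theta$ to each subfamily, obtaining sets $S$ and $T$ respectively. By (N), in the weak topology these are one-point compactifications of discrete spaces. Put

$$Z=[0,1]\times S\times T,\qquad A=\{(t,a,b)\in Z:\ t=0\text{ or }a=\theta\text{ or }b=\theta\},$$

and define

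$$C(t,a,b)=\begin{cases}\operatorname{conv}\{tv,\,-tv,\,a+tv,\,b-tv\}&\text{if }a=\theta\text{ or }b=\theta,\\ \operatorname{conv}\{\theta,\,a,\,b,\,a+b\}&\text{if }t=0.\end{cases}$$

The formulas agree where both apply. Each is continuous on its closed domain by Lemma 2.1. Indeed, the vertices vary weakly continuously, so the support functions are continuous. Condition (M1) holds because nonzero $a$ and $b$ are isolated, while the vertices involving $a$ (or $b$) are redundant when that vector is $\theta$.

Suppose $z\to f_z$ is a continuous extension to $Z$ of $z\to I(\cdot,C(z))$. Write $v^*,a^*,b^*$ for the coordinate functionals. For nonzero $a\in S$ and $b\in T$, inspection of the vertices gives

$$C(1/n,a,\theta)\subset\{2a^*-nv^*\le1\},\qquad C(1/n,\theta,b)\subset\{2b^*+nv^*\le1\}.$$

For any $y\in X^*$, the condition $\operatorname{dom}f\subset\{y\le1\}$ defines a $G_\delta$ subset of $\Gamma(X)$. It says that $\operatorname{epi}f$ misses each of the weakly compact sets $\{x\in kB:\langle y,x\rangle\ge1+1/k\}\times[-k,k]$. Moreover, a $G_\delta$ subset of $S$ or $T$ containing $\theta$ has countable complement. Hence, for each $n$ and each $a\ne\theta$,

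$$\operatorname{dom}f_{(1/n,a,b)}\subset\{2a^*-nv^*\le1\}\tag{8}$$

for all but countably many $b$. There are only $\aleph_1$ pairs $(n,a)$, so we can fix $b\ne\theta$ satisfying (8) for all of them. For this $b$, the same reasoning in $S$ yields $a\ne\theta$ such that, for all $n$,

$$\operatorname{dom}f_{(1/n,a,b)}\subset\{2b^*+nv^*\le1\}.\tag{9}$$

Adding the inequalities in (8) and (9), we find that all these domains lie in $\{a^*+b^*\le1\}$. By (M1), so does $\operatorname{dom}f_{(0,a,b)}$. But this domain contains $a+b$, a contradiction. □

For an infinite dimensional reflexive space of density $\kappa$, the proofs above embed each of $\Gamma(X)$ and the topological power $X^\kappa$ as a closed subspace of the other. When $\kappa\ge\aleph_2$ they are not homeomorphic, because $X^\kappa$ has the extension property of Theorem 3.6(ii). We do not know whether they are homeomorphic when $\kappa=\aleph_1$.
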